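# Exact Controllability and Reachable Densities of Advection-Diffusion-Reaction Systems with One Actuated State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward equation of a hybrid switching diffusion process whose discrete states form a strongly connected graph. The controls are spatially uniform transition rates and a velocity field that is available in only some of the states, possibly just one. The actuated states are uniformly elliptic. The others may have variable diffusion, degenerate diffusion, pure transport, or no motion. The domain is compact, the domain and coefficients are smooth, and near the boundary, if there is one, the operators are constant multiples of one operator. We prove global exact controllability, in arbitrarily short time and with bounded controls, within the class of strictly positive densities whose $k$th component has Zygmund regularity $2d_k+1$ and satisfies the associated boundary conditions. Here $d_k$ is the graph distance from the actuated states to state $k$. When all states are elliptic, these targets are reachable from every square-integrable initial density, and no other density that populates every state is reachable. When only one state moves, we determine the positive densities that finitely many switches can reach from suitably regular initial data with mass in that state. They include all positive Lipschitz densities. Lastly, we show that infinitely many switches are needed in general, and that the assumption near the boundary cannot be dropped.

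## I. Introduction

Mean-field models describe a robotic swarm by the probability density of a typical agent. When the agents alternate between behaviors, such as searching, carrying and waiting, each agent follows a *hybrid switching diffusion process* (HSDP), and the density solves a system of advection-diffusion-reaction partial differential equations (PDEs) [1]–[3]. A supervisor can broadcast the rates at which agents change behavior and can steer the agents in those behaviors that allow it. The basic control-theoretic problem is to determine which densities the supervisor can produce.

Elamvazhuthi, Kuiper, Kawski and Berman [1] proved that all strictly positive Lipschitz densities can be reached with bounded controls if every discrete state diffuses and has its own velocity field. Their proof first distributes the mass among the states. It then turns the switching off and steers each state separately. This is impossible if some states cannot be steered. They left open the case in which diffusion and velocity control are present in only a few states and the diffusion coefficients vary in space.

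The first contribution of this paper is a solution of that problem, for smooth domains and for smooth operators that are constant multiples of one operator near the boundary. On a manifold without boundary the last condition is void. We show that one elliptic actuated state suffices on any strongly connected graph (Theorem IV.6). The operators of the other states need not be elliptic and need not commute. Let $d_k$ be the length of a shortest directed path from an actuated state to state $k$. The system can be steered exactly, in any time and with bounded controls, between any two strictly positive densities whose $k$th components lie in a Zygmund space of order $2d_k+1$, with the natural boundary conditions.

The second contribution is a converse. If all states are elliptic, these densities are precisely the reachable densities that give positive mass to every state (Theorem V.3). This set depends neither on the time horizon nor on the initial density, and the graph enters only through the numbers $d_k$. We also characterize the reachable positive densities at the opposite extreme, where one state moves and all others are motionless, for piecewise constant rates and suitably regular initial data with mass in the moving state (Theorem V.4). In that case the whole target class of [1] is reached with a single velocity field.

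Controllability of a single Fokker-Planck equation was studied in [4]–[6], and local controllability to trajectories by a localized drift in [7]. Schrödinger bridges with regime switching [8] prescribe the terminal law of an HSDP, but they modify the drift in every regime and use position-dependent rates. In [9], a two-state HSDP is stabilized asymptotically by rates that depend on the local density. There is also a large literature on linear parabolic systems with fewer controls than equations [10], [11], including a recent criterion for time-dependent coupling [12]. It mainly concerns null and approximate controllability by localized additive controls, with the coupling prescribed. In contrast, our velocity field acts on the whole domain, but it acts multiplicatively, the coupling is a sign-constrained control, and the targets have finite regularity. To our knowledge, exact controllability of an HSDP with unactuated states and spatially uniform rates has not been established before.

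Several ingredients of our proofs are known. Solving the equations backward along a path is the idea behind flatness [13] and algebraic solvability [14]. Treating higher frequencies on shorter time intervals goes back to Lebeau and Robbiano [15], and an infinite sequence of shrinking intervals also appears in [1]. Combining fast approximate control with local exact control is a standard strategy; see, e.g., [16]. Our necessary conditions are variants of maximal regularity in interpolation spaces [17]. The main new step is Proposition IV.4. It uses a self-similar switching schedule to deliver each dyadic piece of each target component along its own path, at its own time scale, with a uniformly bounded flux and without losing positivity.

Section II introduces the notation and assumptions, and Section III states the problems. Section IV proves controllability. Section V characterizes the reachable densities and gives two obstructions. Section VI concludes.

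## II. Notation

Let $\bar\Omega$ be a compact, connected, smooth Riemannian manifold of dimension $n$ with interior $\Omega$. Its boundary $\partial\Omega$ is smooth or empty and has outward normal $\mathbf n$. The main example is a smooth bounded domain in $\mathbb R^n$. We write $g>0$ if $g$ is continuous and strictly positive on $\bar\Omega$. Inequalities between vectors are componentwise.

The *mass* of a function is its integral over $\Omega$. For $\mathbf y\in L^2(\Omega)^N$, the vector of masses is $\boldsymbol\mu(\mathbf y)\in\mathbb R^N$. A *density* is a non-negative element of $L^2(\Omega)^N$ whose masses sum to one.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops on the set of *states* $\mathcal V=\{1,\dots,N\}$. Let $\mathcal A\subset\mathcal V$ be a nonempty set of *actuated* states. The *depth* $d_k$ is the length of a shortest directed path from $\mathcal A$ to $k$. We number the states so that $0=d_1\le\dots\le d_N$. For $e=(i,j)\in\mathcal E$, put $\mathbf Q_e=(\mathbf e_j-\mathbf e_i)\mathbf e_i^T$, where the $\mathbf e_i$ are the coordinate vectors of $\mathbb R^N$.

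Each state has a smooth symmetric diffusion tensor $A_k\ge0$ and a smooth drift $\mathbf b_k$. We set
$$J_kg=A_k\nabla g-\mathbf b_kg,\qquad L_kg=\nabla\cdot J_kg .$$

**Definition II.1.** State $k$ is **elliptic** if $A_k$ is positive definite on $\bar\Omega$, and **degenerate** otherwise. It is **motionless** if $J_k=0$.

The following assumptions hold throughout, except that (A3) is dropped in Proposition V.6.

- **(A1)** $\mathcal G$ is strongly connected, and every actuated state is elliptic.
- **(A2)** If $k$ is degenerate, then $L_k$ is the forward operator of a Stratonovich equation given by finitely many smooth vector fields that vanish near $\partial\Omega$.
- **(A3)** Near $\partial\Omega$ we have $J_k=D_kJ_1$, with constants $D_k\ge0$.

Assumptions (A2) and (A3) hold for the operators $L_k=D_k\Delta$ of [1], even if $D_k=0$ in unactuated states. If $\partial\Omega=\varnothing$, they allow each unactuated state to follow any smooth stochastic or ordinary differential equation.

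For integers $m\ge0$, define the Hölder spaces
$$E_m=\{g\in C^{2m+1/2}(\bar\Omega):\ \mathbf n\cdot J_1L_1^ig=0\text{ on }\partial\Omega\text{ for }0\le i<m\},$$
with norms $|\cdot|_m$, and let $E_\infty=\bigcap_mE_m$. The supremum norm is $\|\cdot\|_\infty$. By (A3), every elliptic state defines the same spaces, every $L_k$ maps $E_{m+1}$ boundedly into $E_m$, and $\mathbf n\cdot J_kg=0$ for $g\in E_1$. In particular, $L_kg$ has zero mass for $g\in E_1$. We will use the interpolation inequality
$$\|g\|_{C^1}\le C|g|_0^{3/4}|g|_1^{1/4}.\tag{1}$$
Constants $C$ may depend on the domain, the graph, the coefficients, the time horizon $T$ and the index $m$.

Let $S_k(t)$ be the semigroup generated by $L_k$ with the zero-flux boundary condition. We recall its classical properties, for $0<t\le\max(1,T)$.

**(P1)** $S_k$ is a positive, mass-preserving, strongly continuous semigroup on $L^2(\Omega)$ and on $C(\bar\Omega)$, and $|S_k(t)g|_m\le C|g|_m$ for $g\in E_m$. If $g\in E_1$, then $\partial_tS_k(t)g=L_kS_k(t)g$ in $C(\bar\Omega)$.

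**(P2)** If $k$ is elliptic, then $S_k(t)$ maps $L^2(\Omega)$ boundedly into each $E_m$, and
$$|S_k(t)g|_m\le Ct^{-m}|g|_0,\qquad |S_k(t)g|_0\le Ct^{-1/4}\|g\|_\infty .$$
Moreover, $L_k$ is an isomorphism between the zero-mass subspaces of $E_{m+1}$ and $E_m$.

**(P3)** If $k$ is elliptic, then $S_k(t)$ has a strictly positive kernel $\Gamma_k(t,x,z)$, and
$$\Gamma_k+t^{1/2}|\nabla_z\Gamma_k|\le Ct^{-n/2}e^{-c\,\mathrm{dist}(x,z)^2/t}.$$

For elliptic states, these are standard facts of Schauder theory and standard Green function estimates; see [17, Chapters 2–3] and [18]. For degenerate states, (P1) follows from the Feynman-Kac formula. Indeed, the stochastic flow is the identity near $\partial\Omega$, and its derivatives of every order have finite moments of every order [19, Chapter 4].

For an elliptic state and a vector field $\mathbf F$, we define
$$S_k(t)\nabla\cdot\mathbf F=-\int_\Omega\nabla_z\Gamma_k(t,\cdot,z)\cdot\mathbf F(z)\,dz .$$
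This has its usual meaning when $\mathbf F$ is $C^1$ and tangent to $\partial\Omega$. By (P2) and (P3),
$$|S_k(t)(g+\nabla\cdot\mathbf F)|_m\le Ct^{-m-3/4}(\|g\|_\infty+\|\mathbf F\|_\infty).\tag{2}$$

**Definition II.2.** Fix $M=d_N+2$. For $g\in E_0$ and $0<\tau\le1$, let
$$K(\tau,g)=\inf_{\tilde g\in E_M}\big(|g-\tilde g|_0+\tau^M|\tilde g|_M\big).$$
For an integer $0\le d<M$, let $X_d$ be the Banach space defined by the norm
$$\|g\|_{X_d}=\sup_{0<\tau\le1}\tau^{-d-1/4}K(\tau,g).$$
Set $\mathbf X=X_{d_1}\times\dots\times X_{d_N}$, and let $\mathbf X_+$ be the set of densities $\mathbf f\in\mathbf X$ with $\mathbf f>0$.

These spaces are classical [17, Sections 2.2 and 3.1]. One has $X_d=\{g\in E_d:L_1^dg\in X_0\}$, independently of $M$. If $\partial\Omega=\varnothing$, then $X_d$ is the Zygmund space $B^{2d+1}_{\infty,\infty}$. On a Euclidean domain, $X_0$ consists of the continuous functions with
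$$|g(x+h)-2g(x)+g(x-h)|\le C|h|$$
that also satisfy $|g(x-sA_1\mathbf n)-g(x)|\le Cs$ for $x\in\partial\Omega$ and small $s>0$. In all cases, $X_d$ contains $E_d\cap W^{2d+1,\infty}(\Omega)$.

The norms $|\cdot|_m$ and $K(\tau,\cdot)$ are lower semicontinuous on $L^2(\Omega)$, by the Arzelà-Ascoli theorem. We may therefore take them inside $L^2$-valued integrals.

## III. Problem Formulation

An agent in state $k$ follows the diffusion with forward operator $L_k$, reflected at $\partial\Omega$. If $k\in\mathcal A$, a velocity $\mathbf v_k(x,t)$ is added to its drift. The agent switches along the edge $e$ at a rate $u_e(t)$ that does not depend on its position. With $\mathbf Q(t)=\sum_eu_e(t)\mathbf Q_e$, the forward equation is
$$
\begin{aligned}
&(y_k)_t=L_ky_k-\nabla\cdot(\mathbf v_ky_k)+(\mathbf Q(t)\mathbf y)_k&&\text{in }\Omega\times(0,T),\\
&\mathbf n\cdot(J_ky_k-\mathbf v_ky_k)=0&&\text{on }\partial\Omega\times(0,T),\\
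&\mathbf y(0)=\mathbf y^0 .
\end{aligned}\tag{3}
$$
The controls are **admissible** if all $u_e$ and $\mathbf v_k$ are bounded and measurable, $u_e\ge0$, and $\mathbf v_k=0$ for $k\notin\mathcal A$.

We also use the **flux system**, in which bounded fields $\mathbf F_k$, vanishing for $k\notin\mathcal A$, replace the products $\mathbf v_ky_k$:
$$y_k(t)=S_k(t)y_k^0+\int_0^tS_k(t-s)\big[(\mathbf Q\mathbf y)_k-\nabla\cdot\mathbf F_k\big](s)\,ds.\tag{4}$$
A **solution** of (3) is a function $\mathbf y\in C([0,T];L^2(\Omega)^N)$ that satisfies (4) with $\mathbf F_k=\mathbf v_ky_k$. By (P3), this Volterra equation has the integrable singularity $(t-s)^{-1/2}$, so it has a unique solution. Its elliptic components are the usual weak solutions. Non-negativity is preserved, and in both systems the masses obey $\dot{\boldsymbol\mu}=\mathbf Q(t)\boldsymbol\mu$.

For fixed rates, (4) is linear in $(\mathbf y,\mathbf F)$. A solution of (4) whose actuated components are bounded below by a positive constant solves (3) with the admissible velocities $\mathbf v_k=\mathbf F_k/y_k$.

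**Problem III.1.** Given $T>0$ and densities $\mathbf y^0$ and $\mathbf f$, find admissible controls such that $\mathbf y(T)=\mathbf f$.

**Problem III.2.** Determine the set $\mathcal R_T(\mathbf y^0)$ of targets for which Problem III.1 has a solution.

## IV. Controllability Analysis

### A. Dyadic Decomposition of the Target

Put $h_j=2^{-j}$. We begin with a Littlewood-Paley decomposition adapted to $L_1$.

**Lemma IV.1.** *There are linear operators $R_j:E_0\to E_\infty$, $j\ge0$, with the following properties. If $g\in X_d$, then $g=\sum_jR_jg$ with convergence in $E_d$, and for every $m$,*
$$|R_jg|_m\le Ch_j^{d+1/4-m}\|g\|_{X_d}.\tag{5}$$
*For $j\ge1$ we have $R_jg=L_1\psi_j$, where $\psi_j\in E_\infty$ and*
$$|\psi_j|_m\le Ch_j^{d+5/4-m}\|g\|_{X_d}.\tag{6}$$
*Conversely, if $g_j\in E_M$ and $|g_j|_m\le h_j^{d+1/4-m}$ for $m\in\{0,M\}$, then $\|\sum_jg_j\|_{X_d}\le C$.*

*Proof.* Write $S=S_1$. By (P1), $|(I-S(h))g|_m\le Ch|g|_{m+1}$. Hence
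$$|(I-S(h))^Mg|_0\le CK(h,g).\tag{7}$$
Define $P_j=I-(I-S(h_j))^{M+1}$, $R_0=P_0$, and $R_j=P_j-P_{j-1}$ for $j\ge1$. By (7), $P_jg\to g$ in $E_0$. Since $R_0$ has $S(1)$ as a factor, (P2) gives (5) for $j=0$.

Let $j\ge1$ and $B=S(h_j)$, so that $S(h_{j-1})=B^2$. Define the polynomial $q$ by $xq(x)=(1+x)^{M+1}-1$. Then $R_j=Bq(B)(I-B)^{M+1}$. Since $I-B=-L_1\int_0^{h_j}S(s)\,ds$, we obtain $R_jg=L_1\psi_j$ with
$$\psi_j=-\int_0^{h_j}S(s+h_j)\,q(B)(I-B)^Mg\,ds .$$
Now (6) follows from (P2) and (7), and (5) follows from (6). For $m=d$ the bounds (5) are summable, so the series converges in $E_d$.

For the converse, split the sum at $h_j=\tau$:
$$K\Big(\tau,\sum_jg_j\Big)\le\sum_{h_j\le\tau}h_j^{d+1/4}+\tau^M\sum_{h_j>\tau}h_j^{d+1/4-M}\le C\tau^{d+1/4}.\qquad\blacksquare$$

### B. Controllability of the Flux System (4)

For each state $k$, fix a shortest path $\gamma_k=(k_0,\dots,k_d)$ from $\mathcal A$ to $k$, where $d=d_k$. The state $k_i$ has depth $i$. If $k\in\mathcal A$, the path has no edges.

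A **sweep** of a time interval is the following choice of rates. Divide the interval into $N$ equal *slots*. During slot $k$, set $u_e=1$ on the edges of $\gamma_k$, which we call *open*, and set $u_e=0$ on all other edges.

Suppose that the rates form a succession of sweeps, and let $U(t,s)=(U_{lk}(t,s))$ be the solution operator of (4) with zero flux. Every open edge raises the depth by one, and at most one open edge leaves each state. Duhamel's formula, (P1) and induction on $d_l$ therefore give
$$
\begin{aligned}
&U_{kk}(t,s)=\theta\,S_k(t-s)&&\text{for a number }\theta\in[e^{-(t-s)},1],\\
&U_{lk}(t,s)=0&&\text{if }l\ne k\text{ and }d_l\le d_k,\\
&|U_{lk}(t,s)g|_m\le C(t-s)^{d_l-d_k}|g|_m&&\text{if }d_l>d_k .
\end{aligned}\tag{8}
$$
The constant does not depend on the number or the lengths of the sweeps.

The next lemma delivers a prescribed profile to one state and leaves nothing behind on the way.

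**Lemma IV.2.** *Let $[s_0,s_1]$ be slot $k$ of a sweep, let $\ell=s_1-s_0$ and $d=d_k$, and let $g\in E_d$ have zero mass.*

*(a) There is a solution $(\mathbf z,\mathbf F)$ of (4) on the slot with $\mathbf z(s_0)=0$, $\mathbf z(s_1)=(S_k(\ell)g)\,\mathbf e_k$, and*
$$\|\mathbf F\|_\infty+\sup_t|\mathbf z(t)|_0\le C_\ell|g|_d .$$

*(b) Suppose that $g=R_j\phi$ with $j\ge1$ and $\phi\in X_d$, and that $\ell=\eta h_j/N$ with $0<\eta\le1$. Then there is a solution with the same endpoints such that*
$$\|\mathbf F\|_\infty\le C_\eta\|\phi\|_{X_d},\qquad\sup_t|\mathbf z(t)|_0\le C_\eta h_j^{1/4}\|\phi\|_{X_d},$$
*where $C_\eta$ does not depend on $j$.*

*Proof.* Let $w(t)=S_k(t-s_0)g$. Choose a smooth function $\chi(t)$ that equals $0$ near $s_0$ and $1$ near $s_1$, with $|\chi^{(\alpha)}|\le C_\alpha\ell^{-\alpha}$. Define
$$\zeta_d=\chi w,\qquad\zeta_{d-1}=\chi'w,\qquad\zeta_{i-1}=(\partial_t-L_{k_i}+1)\zeta_i\quad(i=d-1,\dots,0).$$
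We have $\partial_tw=L_kw$. By induction, each $\zeta_i$ with $-1\le i<d$ is therefore a fixed linear combination of terms
$$\chi^{(\alpha)}\,\Pi w,\qquad\alpha\ge1,\quad\alpha+r\le d-i,\tag{9}$$
where $\Pi$ is a product of $r\ge0$ of the operators $L_l$. In particular $r\le d$, so these terms are defined and bounded in $E_0$. They are continuous in time with values in $C(\bar\Omega)$, by (P1) and interpolation. They have zero mass and vanish near $s_0$ and $s_1$.

Set $z_{k_i}=\zeta_i$ for $0\le i\le d$, and let the other components be zero. Then $\mathbf z$ has the required endpoints. By construction, it solves (4) provided that $\mathbf F_{k_0}$ is $C^1$ in space, is tangent to $\partial\Omega$, and satisfies
$$-\nabla\cdot\mathbf F_{k_0}=\zeta_{-1},$$
with all other fluxes zero. The choice $\mathbf F_{k_0}=-J_1L_1^{-1}\zeta_{-1}$ proves (a).

For (b), normalize $\|\phi\|_{X_d}=1$ and write $h=h_j$. By (5) and (P1), $|w(t)|_m\le Ch^{d+1/4-m}$ for every $m$. Thus $|\zeta_i|_0\le C_\eta h^{i+1/4}$ for $0\le i\le d$, which is the bound on $\mathbf z$.

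It remains to write each term (9) of $\zeta_{-1}$ as the divergence of a uniformly bounded tangent field. Here $\alpha+r\le d+1$. If $r\ge1$, write $\Pi=L_l\Pi'$ and use the field $\chi^{(\alpha)}J_l\Pi'w$. By (1), its supremum is at most
$$C_\eta h^{-\alpha}|w|_{r-1}^{3/4}|w|_r^{1/4}\le C_\eta h^{d+1-\alpha-r}\le C_\eta .$$
If $r=0$, note that $w(t)=L_1\psi_j+L_k\int_{s_0}^tw$, and use the field
$$\chi^{(\alpha)}\Big(J_1\psi_j+J_k\int_{s_0}^tw\Big).$$
By (1), (5) and (6), its supremum is at most $C_\eta h^{d+1-\alpha}\le C_\eta$. $\blacksquare$

One sweep is enough to remove any error whose components have zero mass.

**Corollary IV.3.** *Fix a sweep of an interval $I$. Let $\mathbf r\in\prod_kE_{d_k}$ satisfy $\boldsymbol\mu(\mathbf r)=0$. Then there is a solution $(\mathbf z,\mathbf F)$ of (4) on $I$ that starts at $\mathbf r$, ends at $0$, and satisfies*
$$\|\mathbf F\|_\infty+\sup_t|\mathbf z(t)|_0\le C_I\sum_k|r_k|_{d_k}.$$

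*Proof.* Suppose that at the start $s_0$ of slot $k$ the components $l<k$ vanish, and that each component $l\ge k$ equals its free evolution under $S_l$. This is true for $k=1$. The open edges of slot $k$ leave only states with index less than $k$. Hence, with zero flux, nothing is transferred during the slot. Add the solution of Lemma IV.2(a) with $g=-z_k(s_0)$. At the end of the slot, component $k$ vanishes and the other components are unaffected. Induction on $k$ and (P1) give the result. $\blacksquare$

We now construct a positive trajectory that starts from smooth data and ends at a given, possibly rough, target.

**Proposition IV.4.** *Let $\mathbf f\in\mathbf X$ with $\mathbf f>0$. There exist $t_*\in(T/2,T)$, a succession of sweeps filling $[t_*,T)$, and a continuous solution $\bar{\mathbf y}$ of (4) on $[t_*,T]$ with bounded flux, such that*
$$\bar{\mathbf y}(t_*)\in E_\infty^N,\qquad\bar{\mathbf y}(T)=\mathbf f,\qquad\bar{\mathbf y}>0\ \text{ on }\bar\Omega\times[t_*,T].$$

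*Proof.* Let $0<\eta\le1$, and let $j_0\ge1$ satisfy $h_{j_0}<T/4$. We will choose $\eta$ first and $j_0$ afterward. Put $t_*=T-2\eta h_{j_0}$, and run a sweep on each interval
$$I_j=[T-2\eta h_j,\;T-\eta h_j],\qquad j\ge j_0 .$$

Given $\boldsymbol\phi\in\mathbf X$, put $g_{jk}=R_j\phi_k$. Define solutions $\mathbf z^{jk}$ of (4) on $[t_*,T]$ as follows.

- If $j<j_0$, let $\mathbf z^{jk}(t)=U(t,t_*)(g_{jk}\mathbf e_k)$.
- If $j\ge j_0$, let $\mathbf z^{jk}$ vanish before slot $k$ of $I_j$. During that slot, let it be the solution of Lemma IV.2(b) with $g=g_{jk}$. Afterward, let it evolve with zero flux.

In both cases,
$$\mathbf z^{jk}(T)=U(T,s)(g_{jk}\mathbf e_k)\quad\text{with}\quad T-s\le2\eta h_j .$$
In the second case $s$ is the start of the slot, because no open edge leaves state $k$ during slot $k$.

We claim that, for every state $l$ and for $m\in\{0,M\}$,
$$\big|\big(\mathbf z^{jk}(T)-g_{jk}\mathbf e_k\big)_l\big|_m\le C\eta\,h_j^{d_l+1/4-m}\|\boldsymbol\phi\|_{\mathbf X},\tag{10}$$
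where $C$ does not depend on $\eta$, $j$ or $j_0$. If $l=k$, then (8) and (P1) bound the left side by $C\eta h_j|g_{jk}|_{m+1}$. If $d_l>d_k$, then (8) bounds it by $C(\eta h_j)^{d_l-d_k}|g_{jk}|_m$. In all other cases it is zero. So (10) follows from (5).

Define the linear map $\Psi\boldsymbol\phi=\sum_{j,k}\mathbf z^{jk}(T)$. Since $\boldsymbol\phi=\sum_{j,k}g_{jk}\mathbf e_k$, estimate (10) and the last part of Lemma IV.1 give
$$\|\Psi\boldsymbol\phi-\boldsymbol\phi\|_{\mathbf X}\le C\eta\|\boldsymbol\phi\|_{\mathbf X}.$$
Fix $\eta$ so that $C\eta\le1/2$. For every $j_0$, the Neumann series then provides $\boldsymbol\phi$ with $\Psi\boldsymbol\phi=\mathbf f$ and $\|\boldsymbol\phi\|_{\mathbf X}\le2\|\mathbf f\|_{\mathbf X}$.

For this $\boldsymbol\phi$, let $\bar{\mathbf y}=\sum_{j,k}\mathbf z^{jk}$. If $j\ge j_0$, then Lemma IV.2(b), (5) and (8) give
$$\sup_t|\mathbf z^{jk}(t)|_0\le C_\eta h_j^{1/4}\|\mathbf f\|_{\mathbf X},$$
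so the series converges uniformly. The corresponding fluxes are uniformly bounded and are supported in different slots, so their sum is bounded. By dominated convergence, $\bar{\mathbf y}$ solves (4). It ends at $\mathbf f$, and $\bar{\mathbf y}(t_*)=\sum_{j<j_0}\sum_kg_{jk}\mathbf e_k$ lies in $E_\infty^N$.

Finally, if $j<j_0$, then the equation, (8) and (5) give
$$|\mathbf z^{jk}(t)-\mathbf z^{jk}(T)|_0\le Ch_{j_0}|g_{jk}|_1\le Ch_{j_0}h_j^{-3/4}\|\mathbf f\|_{\mathbf X}.$$
Summing over all $j$ and $k$, we obtain
$$\sup_{t_*\le t\le T}|\bar{\mathbf y}(t)-\mathbf f|_0\le C_\eta h_{j_0}^{1/4}\|\mathbf f\|_{\mathbf X}.$$
Hence $\bar{\mathbf y}>0$ when $j_0$ is large. $\blacksquare$

### C. Controllability of the PDE System (3)

To approach the trajectory $\bar{\mathbf y}$, we gather the swarm in state 1 and then dispatch it, one shaped portion at a time. The masses must be matched exactly, since Corollary IV.3 cannot correct them.

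**Lemma IV.5.** *Let $\mathbf p,\mathbf g\in E_\infty^N$ be densities with $p_1>0$ and $\mathbf g>0$. Let $\varepsilon>0$ and $0<T'\le T$. Then admissible controls, with rates that are constant on finitely many intervals, steer (3) in time $T'$ from $\mathbf p$ to some $\mathbf g+\mathbf r$ with $|\mathbf r|_M<\varepsilon$ and $\boldsymbol\mu(\mathbf r)=0$.*

*Proof.* All neighborhoods are open subsets of $E_M^N$. For $\mathbf q,\mathbf q'\in E_\infty^N$, write $\mathbf q\Rightarrow\mathbf q'$ if the following holds. For every neighborhood $O'$ of $\mathbf q'$ there are arbitrarily small times $\delta>0$, each with a neighborhood $O$ of $\mathbf q$, such that every point of $O$ can be steered into $O'$ in time $\delta$ by controls of the stated kind. This relation is transitive. Moreover, if $\mathbf q\Rightarrow\mathbf q'_i$ and $\mathbf q'_i\to\mathbf q'$ in $E_M^N$, then $\mathbf q\Rightarrow\mathbf q'$.

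*Transfer.* Take zero velocities and rates with $\int_0^\delta\sum_eu_e\le\kappa$. Let $\Phi(t)$ be the fundamental matrix of $\mathbf Q(t)$. The function $\Phi(t)\mathbf q$ satisfies (3) up to the error $(L_k(\Phi(t)\mathbf q)_k)_k$. By (P1) and Gronwall's inequality,
$$|\mathbf y(\delta)-\Phi(\delta)\mathbf q|_M\le C_\kappa\big(|\mathbf y(0)-\mathbf q|_M+\delta|\mathbf q|_{M+1}\big).\tag{11}$$
Use a single rate $u_e=\kappa/\delta$, and note that $e^{\kappa\mathbf Q_e}=I+(1-e^{-\kappa})\mathbf Q_e$. We obtain $\mathbf q\Rightarrow(I+\lambda\mathbf Q_e)\mathbf q$ for $0\le\lambda<1$, and then for $\lambda=1$ by taking a limit. This operation moves the fraction $\lambda$ of a component along $e$.

*Reshaping.* Suppose that $\mathbf q$ and $\mathbf q'$ differ only in their first components, and that these are strictly positive and have equal mass. Set all rates to zero. For $\mathbf y(0)$ near $\mathbf q$, the function
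$$y_1(t)=y_1(0)+\frac t\delta\,(q_1'-q_1),\qquad0\le t\le\delta,$$
is strictly positive. It solves the first equation with the bounded flux
$$\mathbf F_1=J_1y_1-\delta^{-1}J_1L_1^{-1}(q_1'-q_1).$$
The other components evolve under the $S_k$. Hence $\mathbf q\Rightarrow\mathbf q'$ by (P1).

*Gathering and dispatching.* By strong connectivity, transfers with $\lambda=1$ give $\mathbf p\Rightarrow\mathbf p^*$, where $\mathbf p^*=(\sum_kp_k)\mathbf e_1$.

Starting from $\mathbf p^*$, treat the states $k\ne1$ in order of decreasing distance from state 1. When the turn of $k$ comes, state 1 has mass $m>\mu_k(\mathbf g)$. Reshape it to $mg_k/\mu_k(\mathbf g)$. Move the fraction $\mu_k(\mathbf g)/m$ along the first edge of a shortest path from 1 to $k$, and use $\lambda=1$ on the remaining edges. The intermediate states are empty beforehand, since they are closer to state 1. Thus state $k$ receives exactly $g_k$. At the end, reshape state 1 to $g_1$. This proves $\mathbf p^*\Rightarrow\mathbf g$.

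*Correcting the masses.* Let $\tilde{\mathbf g}$ be near $\mathbf g$ and have total mass one. By strong connectivity,
$$\boldsymbol\mu(\mathbf g)-\boldsymbol\mu(\tilde{\mathbf g})=\sum_{e=(i,j)}c_e(\mathbf e_j-\mathbf e_i),\qquad0\le c_e\le C|\tilde{\mathbf g}-\mathbf g|_M .$$
Move the mass $c_e$ along each edge in turn, in total time $\delta_3$. All masses stay near the positive numbers $\mu_k(\mathbf g)$, so this requires only $\int u_e\le C_{\mathbf g}c_e$. The result has the masses of $\mathbf g$. By (11), it lies within $C_{\mathbf g}(|\tilde{\mathbf g}-\mathbf g|_M+\delta_3)$ of $\mathbf g$. Choose $\delta_3<T'/3$ and a neighborhood $O_3$ of $\mathbf g$ for which this is less than $\varepsilon$.

*Matching the time.* Choose a neighborhood $O_2$ of $\mathbf p^*$ that can be steered into $O_3$ in a time $\delta_2<T'/3$. Near $\mathbf p^*$, zero rates and the velocity $\mathbf v_1=J_1y_1/y_1$ keep $y_1$ fixed, while the other components remain small by (P1). Hence some neighborhood $O_1$ of $\mathbf p^*$ can be held inside $O_2$ for any duration up to $T'$. Steer $\mathbf p$ into $O_1$ in a time $\delta_1<T'/3$, hold for the time $T'-\delta_1-\delta_2-\delta_3$, steer into $O_3$, and correct the masses. $\blacksquare$

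We can now prove the main theorem, which addresses Problem III.1.

**Theorem IV.6.** *Assume (A1)–(A3). Let $T>0$, and let $\mathbf y^0$ be a density. If there are degenerate states, assume in addition that $y_k^0\in X_{d_k}$ for every degenerate $k$ and that every actuated state has positive initial mass. Then, for every $\mathbf f\in\mathbf X_+$, there are admissible controls such that the solution of (3) satisfies $\mathbf y(T)=\mathbf f$. The rates are piecewise constant, with switching times that accumulate at most at $T$.*

*In particular, any element of $\mathbf X_+$ can be steered exactly to any other in any positive time, even if only one state is actuated.*

*Proof.* If all states are elliptic, first use unit rates and zero velocities on $[0,T/8]$. This makes all masses positive. In either case, then use zero controls until time $T/4$. By (P1)–(P3), $\mathbf y(T/4)\in\mathbf X$, and its actuated components are strictly positive.

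Write $\mathbf y(T/4)=\mathbf q^i+\mathbf r^i$, where $q^i_k=\sum_{j\le i}R_jy_k(T/4)$. By Lemma IV.1, $\mathbf q^i\in E_\infty^N$, $\boldsymbol\mu(\mathbf r^i)=0$, and $\mathbf r^i\to0$ in $\prod_kE_{d_k}$. Run a sweep on $[T/4,T/2]$. By (8) and (P3), the actuated components of $U(t,T/4)\mathbf q^i$ have a positive lower bound that is uniform in $t$ and in large $i$. Add the solution of Corollary IV.3 that starts at $\mathbf r^i$. For large $i$, the actuated components of the sum are still bounded below, so the sum solves (3) with admissible controls. At time $T/2$ it equals a density $\mathbf p\in E_\infty^N$ with $p_1>0$.

Let $t_*$ and $\bar{\mathbf y}$ be given by Proposition IV.4. By conservation of mass, $\mathbf g=\bar{\mathbf y}(t_*)$ is a density. Apply Lemma IV.5 on $[T/2,t_*]$ to reach $\mathbf g+\mathbf r$, where $\boldsymbol\mu(\mathbf r)=0$ and $|\mathbf r|_M<\varepsilon$.

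On the first sweep after $t_*$, let $\mathbf z$ be the solution of Corollary IV.3 that starts at $\mathbf r$. Extend it by zero up to time $T$. Then $\bar{\mathbf y}+\mathbf z$ solves (4) with bounded flux, starts at $\mathbf g+\mathbf r$, and ends at $\mathbf f$. Neither $\bar{\mathbf y}$ nor the sweep depends on $\varepsilon$. Hence $\bar{\mathbf y}+\mathbf z>0$ for small $\varepsilon$, and it solves (3) with admissible controls. $\blacksquare$

Some regularity of the initial data in degenerate states is unavoidable. A motionless state satisfies $y_k(T)\ge\theta y_k^0$ for some $\theta>0$, so it cannot be steered from an unbounded function to a bounded one.

## V. Characterizing the Reachable Densities

### A. Elliptic and Motionless States

We now address Problem III.2. The following scalar estimate shows that each unactuated elliptic state gains two derivatives over its source. The weight $\tau+T-t$ will allow the estimate to pass through motionless states.

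**Lemma V.1.** *Let $k$ be elliptic, and let $\max(0,T-1)\le t_0<t_1<T$. Let $w$ be the mild solution of $w_t=L_kw+\rho-\nabla\cdot\mathbf F$ on $[t_0,T]$ with $w(t_0)\in L^2(\Omega)$. The following estimates hold for $t\in[t_1,T]$ and $\tau\in(0,1]$, with constants independent of $t$ and $\tau$.*

*(a) If $\rho$ and $\mathbf F$ are bounded, then $K(\tau,w(t))\le C\tau^{1/4}$.*

*(b) Let $0\le r\le M-2$. Suppose that $\mathbf F=0$ and that $K(\sigma,\rho(s))\le C\sigma^{1/4}(\sigma+T-s)^r$ for $s\in[t_0,T]$ and $\sigma\in(0,1]$. Then*
$$K(\tau,w(t))\le C\tau^{5/4}(\tau+T-t)^r .$$

*Proof.* Use Duhamel's formula. By (P2), the initial value contributes at most $C\tau^M$. In case (a), estimate (2) bounds the remaining term by
$$C\int_0^\tau\sigma^{-3/4}\,d\sigma+C\tau^M\int_\tau^1\sigma^{-M-3/4}\,d\sigma\le C\tau^{1/4}.$$

For (b), properties (P1) and (P2) give
$$K(\tau,S_k(\sigma)g)\le CK(\tau,g),\qquad K(\tau,S_k(\sigma)g)\le C(\tau/\sigma)^MK(\sigma,g).$$
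Apply the first inequality for $\sigma\le\tau$ and the second for $\sigma\ge\tau$, with $g=\rho(t-\sigma)$. The remaining term is then at most
$$C\int_0^\tau\tau^{1/4}(2\tau+T-t)^r\,d\sigma+C\int_\tau^1(\tau/\sigma)^M\sigma^{1/4}(2\sigma+T-t)^r\,d\sigma .$$
For $\sigma\ge\tau$ we have $2\sigma+T-t\le2(\sigma/\tau)(\tau+T-t)$. Since $M-r-1/4>1$, the claim follows. $\blacksquare$

**Proposition V.2.** *Suppose that every state is elliptic or motionless. Let $\mathbf y^0$ be a density and $\mathbf f\in\mathcal R_T(\mathbf y^0)$. If $f_k\in X_{d_k}$ for every motionless $k$, then $\mathbf f\in\mathbf X$. Moreover, every elliptic component of $\mathbf f$ with positive mass is strictly positive.*

*Proof.* The motionless components solve a linear ordinary differential equation, with coefficients independent of $x$, forced by the elliptic components. Solve it backward from time $T$. This shows that, if the elliptic components are bounded in $L^p$ or in $X_0$ on an interval $[t_0,T]$, then so are the motionless ones.

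We first prove that $\mathbf y$ is bounded near time $T$. Suppose that it is bounded in $L^p$ on $[t_0,T]$, and let $0\le1/p-1/q\le1/(2n)$. By (P3), for elliptic $k$ the operators $S_k(t)$ and $S_k(t)\nabla\cdot$ map $L^p$ to $L^q$ with norm at most $Ct^{-3/4}$. By (4), the elliptic components, and hence all components, are bounded in $L^q$ on $[t_1,T]$ for every $t_1>t_0$. Finitely many steps lead from $p=2$ to $q=\infty$.

Next we claim that, for $r=0,\dots,d_N$, there is an interval ending at $T$ on which
$$K(\tau,y_k(t))\le C\tau^{1/4}(\tau+T-t)^r\qquad\text{whenever }d_k\ge r.\tag{12}$$
For $r=0$, this follows from Lemma V.1(a) and the first paragraph.

Assume (12) for some $r<d_N$, and let $d_k\ge r+1$. Then $k$ is unactuated, and every state with an edge into $k$ has depth at least $r$. Hence $\rho=(\mathbf Q\mathbf y)_k$ satisfies the bound in (12). If $k$ is elliptic, Lemma V.1(b) gives (12) with $r+1$ on a shorter interval. If $k$ is motionless, then $y_k(t)=f_k-\int_t^T\rho$, and so
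$$K(\tau,y_k(t))\le C\tau^{r+5/4}+C\tau^{1/4}(\tau+T-t)^{r+1}.$$
This proves the claim. Taking $t=T$ and $r=d_k$ gives $f_k\in X_{d_k}$.

Finally, let $k$ be elliptic with $\mu_k(\mathbf f)>0$. Then $y_k(t_0)\ne0$ for some $t_0<T$. By comparison, $y_k\ge e^{-C(t-t_0)}w$, where $w$ solves the uncoupled $k$th equation with the same velocity and with $w(t_0)=y_k(t_0)$. The parabolic Harnack inequality for divergence-form equations with bounded measurable coefficients [20] gives $\inf w(T)>0$. It applies up to $\partial\Omega$ after flattening the boundary and reflecting evenly. $\blacksquare$

**Theorem V.3.** *Assume (A1)–(A3), and let $T>0$.*

*(a) If all states are elliptic, then for every density $\mathbf y^0$,*
$$\{\mathbf f\in\mathcal R_T(\mathbf y^0):\boldsymbol\mu(\mathbf f)>0\}=\mathbf X_+ .$$
*If also $\boldsymbol\mu(\mathbf y^0)>0$, then $\mathcal R_T(\mathbf y^0)=\mathbf X_+$.*

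*(b) Suppose that every state is elliptic or motionless and that $\mathbf y^0$ satisfies the hypotheses of Theorem IV.6. Let $\mathbf f$ be a density with $\boldsymbol\mu(\mathbf f)>0$ and with $0<f_k\in X_{d_k}$ for every motionless $k$. Then $\mathbf f\in\mathcal R_T(\mathbf y^0)$ if and only if $\mathbf f\in\mathbf X_+$.*

*Proof.* Combine Theorem IV.6 and Proposition V.2. For the last assertion of (a), bounded rates give $\dot\mu_k\ge-C\mu_k$, so positive masses remain positive. $\blacksquare$

### B. One Moving State

When all unactuated states are motionless, the depths play no role. Let $Y$ be the space of $g\in H^1(\Omega)\cap C(\bar\Omega)$ for which some bounded vector field $\mathbf G$ satisfies
$$\int_\Omega(J_1g-\mathbf G)\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in H^1(\Omega).\tag{13}$$
Taking $\mathbf G=J_1g$ shows that $W^{1,\infty}(\Omega)\subset Y$. The strictly positive elements of $Y$ are exactly the strictly positive stationary solutions of the uncoupled first equation under bounded, time-independent velocities, namely $\mathbf v_1=\mathbf G/g$.

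**Theorem V.4.** *Let $\mathcal G$ be strongly connected, let $\mathcal A=\{1\}$ with state 1 elliptic, and let all other states be motionless. Let $\mathbf y^0$ be a density such that $y_1^0$ is bounded and has positive mass, and such that $y_k^0\in Y$ for $k\ge2$. Let $T>0$, and let $\mathbf f>0$ be a density. Then $\mathbf f$ can be reached at time $T$ by admissible controls, with rates that are constant on finitely many intervals, if and only if*
$$f_1\in X_0\qquad\text{and}\qquad f_k\in Y\ \text{ for }k\ge2 .$$
*In particular, every strictly positive Lipschitz density can be reached in this way.*

*Proof.* For a bounded function $\omega$ with zero mass, let $\Lambda\omega=\nabla\xi$, where $-\Delta\xi=\omega$ with the Neumann condition. By $W^{2,p}$ regularity, $\|\Lambda\omega\|_\infty\le C\|\omega\|_\infty$. Also $\int\Lambda\omega\cdot\nabla\varphi=\int\omega\varphi$ for $\varphi\in H^1(\Omega)$. The weak form of the first equation is
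$$\frac d{dt}\int_\Omega y_1\varphi=-\int_\Omega(J_1y_1-\mathbf v_1y_1)\cdot\nabla\varphi+\int_\Omega(\mathbf Q\mathbf y)_1\varphi .\tag{14}$$

*Necessity.* Since $\mathbf y^0$ is bounded, (4) and (P3) show that $\mathbf y$ is bounded on $[0,T]$. By Lemma V.1(a), $y_1$ is continuous for $t>0$ and $f_1\in X_0$.

Solve the equations of the motionless states. Each $f_k$ with $k\ge2$ is a linear combination of $y^0_2,\dots,y^0_N$ plus a function
$$g=\int_0^T\beta(t)y_1(t)\,dt,$$
where $\beta$ is piecewise smooth with finitely many pieces. Since $y_1\in L^2(0,T;H^1)$, we have $g\in H^1(\Omega)\cap C(\bar\Omega)$. Multiply (14) by $\beta$ and integrate by parts in time on each piece. This gives
$$\int_\Omega\Big(J_1g-\int_0^T\beta\,\mathbf v_1y_1\,dt\Big)\cdot\nabla\varphi=\int_\Omega\omega\varphi$$
for a bounded function $\omega$. Taking $\varphi=1$ shows that $\omega$ has zero mass. Thus (13) holds with $\mathbf G=\int_0^T\beta\,\mathbf v_1y_1\,dt+\Lambda\omega$, and $f_k\in Y$.

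*Sufficiency.* Use zero controls on $[0,T/4]$, and put $\mathbf p=\mathbf y(T/4)$. Then $0<p_1\in E_\infty$. Apply Proposition IV.4 to the system consisting of state 1 alone. It provides $t_*>T/2$ and $0<g_1\in E_\infty$ such that $g_1$ can be steered to $f_1$ on $[t_*,T]$ with zero rates. It therefore suffices to steer $\mathbf p$ to the density $\mathbf g=(g_1,f_2,\dots,f_N)$ on $[T/4,t_*]$.

Let $W\subset Y$ be the finite-dimensional space spanned by the components of $\mathbf p$ and $\mathbf g$. Choose the field in (13) as a linear function $\mathbf G(w)$ of $w\in W$. Consider the following ordinary differential equation in $W^N$:
$$\dot{\mathbf y}=\mathbf Q(t)\mathbf y+\omega(t)\mathbf e_1,\tag{15}$$
where $\omega(t)\in W$ is bounded and has zero mass. By (14), a solution of (15) with $y_1>0$ solves (3) with the bounded velocity
$$\mathbf v_1=\frac{\mathbf G(y_1)+\Lambda\omega}{y_1}.$$

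The proofs of Lemma IV.2(a), Corollary IV.3 and Lemma IV.5 apply to (15), with every $L_k$ replaced by $0$ and every $E_m$ by $W$. No flux has to be constructed: one takes $\omega=\zeta_{-1}$ for a delivery, $\omega=(q_1'-q_1)/\delta$ for reshaping, and $\omega=0$ otherwise.

Run a sweep on $[t_*-\delta,t_*]$, where $\delta<T/4$, and let $\bar{\mathbf y}$ solve (15) with $\omega=0$ and $\bar{\mathbf y}(t_*)=\mathbf g$. For small $\delta$ we have $\bar{\mathbf y}>0$. By Lemma IV.5, steer $\mathbf p$ to $\bar{\mathbf y}(t_*-\delta)+\mathbf r$ at time $t_*-\delta$, with $\boldsymbol\mu(\mathbf r)=0$ and $\mathbf r$ as small as we wish. Corollary IV.3 removes $\mathbf r$ during the sweep while preserving positivity. Only finitely many switches have been used. $\blacksquare$

### C. Two Obstructions

The accumulation of switching times in Theorem IV.6 cannot be avoided in general.

**Proposition V.5.** *Let $N=3$, $\mathcal E=\{(1,2),(2,1),(1,3),(3,1)\}$, $\mathcal A=\{1\}$, and $L_k=\Delta$ for all $k$. Then some $\mathbf f\in\mathbf X_+$ cannot be reached from any density by admissible controls whose rates are constant near $T$.*

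*Proof.* Suppose that the rates are constant near $T$. Choose $(\alpha,\beta)\ne0$ with $\alpha u_{(1,2)}+\beta u_{(1,3)}=0$ there. Then $w=\alpha y_2+\beta y_3$ satisfies
$$w_t=\Delta w-\alpha u_{(2,1)}y_2-\beta u_{(3,1)}y_3 .$$
By (12) and Lemma V.1(b), both with $r=1$, we obtain $\alpha f_2+\beta f_3\in X_2$. The quotient $X_1/X_2$ is infinite-dimensional, and constants belong to $X_2$. Hence there is $\mathbf f\in\mathbf X_+$ with $f_2$ and $f_3$ linearly independent modulo $X_2$. This target cannot be reached. $\blacksquare$

Without (A3), even smooth positive targets that satisfy the boundary conditions of their own states to all orders can be unreachable.

**Proposition V.6.** *Let $\Omega=(0,\pi)$, let $\mathcal G$ be the cycle $1\to2\to3\to1$, and let $\mathcal A=\{1\}$. Let $J_1g=J_2g=g'-(\pi-x)g$ and $J_3g=g'$. If $f_2>0$ and*
$$f_3=c\Big(1+\sum_{\nu\ge1}e^{-\nu}\cos\nu x\Big),\qquad c>0,$$
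*then $\mathbf f\notin\mathcal R_T(\mathbf y^0)$ for every density $\mathbf y^0$ and every $T>0$.*

*Proof.* Suppose that $\mathbf y(T)=\mathbf f$. The boundedness argument in Proposition V.2 does not use (A3), so $\mathbf y$ is bounded near $T$. Use the spaces defined by $L_1=L_2$. Apply Lemma V.1(a) to $y_1$ and $y_2$, and then Lemma V.1(b) with $r=0$ to $y_2$. It follows that $y_2$ is bounded in $X_1\subset E_1$ on some interval $[T-\delta,T]$. After decreasing $\delta$, we may assume that $y_2(0,t)\ge f_2(0)/2$ there.

Write $\hat g(\nu)=\int_0^\pi g\cos\nu x\,dx$. The boundary conditions are $\partial_xy_2(0,t)=\pi y_2(0,t)$ and $\partial_xy_2(\pi,t)=0$. Since $\partial_x^2y_2$ is bounded in $C^{1/2}$, two integrations by parts give
$$\hat y_2(\nu,t)=-\pi\,y_2(0,t)\,\nu^{-2}+O(\nu^{-5/2}),$$
uniformly on $[T-\delta,T]$. This is negative for large $\nu$. On the other hand,
$$\partial_t\hat y_3=-(\nu^2+u_{(3,1)})\,\hat y_3+u_{(2,3)}\,\hat y_2,\qquad|\hat y_3|\le1 .$$
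The rates are non-negative, so $\hat f_3(\nu)\le e^{-\delta\nu^2}$ for large $\nu$. This contradicts $\hat f_3(\nu)=c\pi e^{-\nu}/2$. $\blacksquare$

## VI. Conclusion

Under (A1)–(A3), one bounded velocity field and spatially uniform transition rates make the forward equation of an HSDP exactly controllable on $\mathbf X_+$ in arbitrarily short time. For elliptic states, the cost of underactuation is exactly two derivatives of the target for each edge that separates a state from the actuated ones. When one state moves and the others are motionless, all positive Lipschitz targets remain reachable from the initial data of Theorem V.4. We have not determined the full reachable set in the presence of general degenerate states, where $\mathbf X_+$ is only shown to be contained in it. Other open cases are non-smooth domains, operators with incompatible boundary conditions, and velocity fields confined to a subdomain.
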